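# Stability of monitored online learning by a single induction

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learning algorithm can destabilize a linear system even when each controller it suggests is stable. Ng and Kim (2004) gave a monitor that accepts or rejects each suggestion, and proved that it keeps the state bounded for an *arbitrary* learner. We give a simpler proof of their theorem, for the same monitor and under the same hypotheses. The proof is one short induction, with no lemmas and no infinite sums, and the bound it gives is best possible.

## 1 Introduction

A controller that learns while it operates can follow a changing environment, but its updates can also drive the system unstable. Ng and Kim [6] addressed this by placing a monitor between the learner and the system. Their main result [6, Theorem 3.4] is that bounded disturbances then produce bounded states, whatever the learner does. A guarantee meant for safety-critical use should be as easy to audit as possible, and in this paper we reduce its proof to a few lines.

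The original proof has two stages. A lemma first locates the most recent accepted controller and, in three cases according to when it was accepted, shows that every product of $N$ consecutive dynamics matrices contracts. The state is then expanded over the whole history of disturbances, each matrix product is factored into blocks and a remainder, and a double series is summed. We instead regard the monitor as holding a *plan*, namely to keep its present controller forever. A rejection leaves the plan unchanged, and an acceptance checks exactly the part that is overwritten. The induction that keeps the plan contracting also keeps the state inside a fixed ball.

Both ingredients have precedents. Maintaining a verified plan is the recursive feasibility argument of model predictive control [5], which also underlies safety filters and shielding [8, 1]. Trapping the state in an invariant set is a standard step in proofs of input-to-state stability [3, Lemma 3.5], and its $N$-step form, the closest to ours, opens the proof of [2, Theorem 4.1]. Our contribution is to observe that these two steps alone prove the theorem; no result from these papers is invoked. Later schemes for stable online updates, such as [4, 7], use different tests, and we know of no proof for this monitor other than the original.

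## 2 Preliminaries

We work in the setting of [6]. The state $x_t \in \mathbb{R}^{n_x}$ starts at $x_0=0$ and evolves as $x_{t+1}=Ax_t+Bu_t+w_t$, where $w_t$ is a disturbance and the control is $u_t=K_tx_t$. In terms of the **dynamics matrix** $D_t=A+BK_t$,

$$x_{t+1}=D_tx_t+w_t. \tag{1}$$

For $t<0$ we put $x_t=w_t=0$ and $D_t=D_0$, so that (1) holds for every integer $t$.

A **learning algorithm** is any function $f$ that maps the states and controls seen before time $t$ to a proposed gain $\hat K_t$. As in [6], its outputs have Frobenius norm at most some constant $\psi$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm (largest singular value) of a matrix. Every gain used below is either the initial gain $K_0$ or an output of $f$. Since the Frobenius norm dominates the operator norm,

$$\|D_t\|\le L:=\max\{\|D_0\|,\ \|A\|+\psi\|B\|\}\quad\text{for all } t. \tag{2}$$

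### 2.1 Stability

**Definition.** The controlled system is bounded-input bounded-output (BIBO) stable if for each $c>0$ there is an $r>0$ such that, whenever $\|w_t\|\le c$ for all $t$, we have $\|x_t\|\le r$ for all $t$.¹

The gains may depend on the disturbances in any way that $f$ dictates. We therefore argue along one arbitrary run of the system, using a radius $r$ chosen in advance.

## 3 Proving stability

The monitor of [6] has two parameters, an integer $N\ge1$ and a number $0<\epsilon<1$.

1. Start from a gain $K_0$ with $\|D_0^N\|\le 1-\epsilon$.
2. At each time $t\ge1$, obtain $\hat K_t$ from $f$, form $\hat D_t=A+B\hat K_t$, and test whether
$$\big\|\hat D_t^{\,j}\,\underbrace{D_{t-1}\cdots D_{t-N+j}}_{N-j\text{ factors}}\big\|\le 1-\epsilon\qquad\text{for } j=1,\dots,N. \tag{3}$$
If so, accept and use $K_t=\hat K_t$. If not, reject and use $K_t=K_{t-1}$.²

Define the **plan** at time $t$ to be the two-sided sequence

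$$P_t=(\dots,D_{t-2},\,D_{t-1},\,D_t,\,D_t,\,D_t,\dots),$$

whose entry in position $s$ is $D_{\min(s,t)}$. A **window** of a plan is a product of $N$ consecutive entries, with later entries on the left.

**Theorem 3.1** (Ng and Kim)**:** *For every learning algorithm $f$, the monitored system is BIBO stable. Specifically, if $\|w_t\|\le c$ for all $t$, then for all $t$,*

$$\|x_t\|\le r:=\frac{c}{\epsilon}\,(1+L+\dots+L^{N-1}).$$

**Proof.** We show by induction on $t\ge0$ that *every window of $P_t$ has norm at most $1-\epsilon$, and $\|x_s\|\le r$ for all $s\le t$.* At $t=0$, every window is $D_0^N$ and every state so far is zero.

Let $t\ge1$. If $\hat K_t$ is rejected, then $P_t=P_{t-1}$. If it is accepted, the windows of $P_t$ that end before position $t$ are windows of $P_{t-1}$, and the others are the products tested in (3). So the bound on windows persists. Next, applying (1) $N$ times gives

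$$x_t=(D_{t-1}\cdots D_{t-N})\,x_{t-N}+\sum_{k=0}^{N-1}D_{t-1}\cdots D_{t-k}\,w_{t-k-1}, \tag{4}$$

where the term $k=0$ is $w_{t-1}$. The product in parentheses is a window of $P_{t-1}$, and by (2) the $k$-th summand has norm at most $cL^k$. Hence $\|x_t\|\le(1-\epsilon)r+\epsilon r=r$. $\square$

## 4 Examples

The proof is now complete. We add two examples to show why it takes this form and that it loses nothing.

The first shows why the plan must extend into the future. Take the scalar system $A=0$, $B=1$, with $K_0=0$ and $N=2$, and let $f$ always propose the gain $2$. Suppose the monitor checked only the window ending at the present, which is the case $j=1$ of (3). It would accept at time 1, because $2\cdot0=0$. All later proposals would be rejected, but each rejection would leave the unstable gain $2$ in force. Thus a bound on past windows alone does not survive a rejection, whereas a bound on all windows of the plan survives automatically.

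The second shows that no smaller function of $c,\epsilon,L,N$ can replace $r$. Fix $N\ge2$ and $L\ge1$, let $e_1,\dots,e_N$ be the standard basis of $\mathbb{R}^N$, and take $B=0$ and

$$Ae_i=Le_{i+1}\quad(i<N),\qquad Ae_N=(1-\epsilon)L^{1-N}e_1.$$

Then $D_t=A$ for all $t$, $\|A\|=L$, and $A^N=(1-\epsilon)I$. Choose $w_t=c\,e_{1+(t\bmod N)}$ for $t\ge0$. Since $A^ke_{N-k}=L^ke_N$ for $0\le k<N$, Equation (4) gives

$$x_{(m+1)N}=(1-\epsilon)\,x_{mN}+\epsilon r\,e_N\qquad(m\ge0).$$

Therefore $\|x_{mN}\|=(1-(1-\epsilon)^m)\,r\to r$. For $N=1$, the scalar system $A=1-\epsilon$, $B=0$, $w_t=c$ does the same.

For comparison, the proof in [6] ends with the bound $cN(1+\psi')^N/\epsilon$, where $\psi'=\|A\|_F+\psi\|B\|_F$. Its preceding line sums to our $r$ with $\psi'$ in place of $L$, so the form of the sharp constant is already implicit there.

## 5 Discussion

The induction never decomposes the state over the whole history of disturbances, and so it hardly depends on linearity. Suppose that $x_{t+1}=F_t(x_t)+w_t$, where the initial and proposed closed-loop maps are $L$-Lipschitz and $F_0(0)=0$. Fix $c$, define $r$ as before, and read windows as compositions. In Steps 1 and 2, require each window to map the ball of radius $r$ about the origin into the ball of radius $(1-\epsilon)r$.

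The argument about plans is unchanged. In place of (4), replay the last $N$ steps without disturbances, setting $y_{t-N}=x_{t-N}$ and $y_{s+1}=F_s(y_s)$. The window condition gives $\|y_t\|\le(1-\epsilon)r$, and the recursion $\|x_{s+1}-y_{s+1}\|\le L\|x_s-y_s\|+c$ gives $\|x_t-y_t\|\le\epsilon r$. So again $\|x_t\|\le r$. What linearity adds is a test that is easy to compute and that serves for every $c$ at once.

## Footnotes

¹ This includes $w_0$, as it does in the proof in [6]. It must, since $x_1=w_0$.

² Our proof uses only that accepted proposals satisfy (3). It therefore also covers the monitor that demands strict inequalities, and any monitor that rejects additional proposals for other reasons.
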